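# Links Between Branch-and-Bound and Compact Relaxations: Eliminating Branching from Problems Closed Under Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which problems branch-and-bound can solve efficiently after reformulation as a mixed 0–1, linear bilevel, or complementarity program. Reformulations must preserve objective values, branching is done on their variables or complementarity conditions, and bounds come from linear or semidefinite relaxations. The tree may depend arbitrarily on the objective. We show that small trees for sums of many independent instances yield a single relaxation, of comparable size, which approximates every individual instance without branching. A dichotomy follows for 0–1 problems which are closed under sums and have polynomially bounded integer objectives. Either a polynomial-size relaxation gives the optimal value after rounding, or every polynomial-size reformulation needs more than $\exp(n^{1-\delta})$ nodes, for each $\delta>0$ and infinitely many $n$. For Boolean maximum constraint satisfaction, any guarantee reached with polynomial size and $\exp(n^{1-\delta})$ nodes is reached, without loss, by a constant level of the Sherali–Adams hierarchy (linear case) or sum-of-squares hierarchy (semidefinite case).

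**Key Words.** Mixed 0–1 programming, bilevel programming, branch-and-bound methods, reformulations, embedded algorithms, extended formulations.

## 1. Introduction

An optimization problem has many formulations, and the size of an enumeration tree may change from exponential to constant when one is replaced by another. The power of branch-and-bound on a problem should therefore be measured on the best formulation. Some problems have a relaxation of polynomial size which is so tight that no branching is needed. The question is whether branching, combined with the best reformulation, makes any other problem tractable.

Audet et al. (Ref. 1) propose to compare algorithms through reformulations. They show that the mixed 0–1 programming (MIP) algorithm of Beale and Small (Ref. 2) is embedded in the linear bilevel programming (BLP) algorithm of Hansen et al. (Ref. 3). They note that an embedding can be excluded only by considering every mapping, and they suggest that embeddings might order problems by difficulty. We pursue this program for mappings which preserve objective values.

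Many lower bounds on trees are known for a given formulation. They go back to Jeroslow (Ref. 4). Basu et al. (Ref. 5) and Cheng and Basu (Ref. 6) obtain them from disjoint copies of a small instance. Dey et al. (Ref. 7) and Gläser and Pfetsch (Ref. 8) treat general disjunctions.

Bounds valid for all formulations originate with Yannakakis (Ref. 9). They are known for matching (Refs. 10–11) and constraint satisfaction (Refs. 12–13), among others, but they concern the root node only. Hildebrand et al. (Ref. 14) and Cevallos et al. (Ref. 15) extend them to bounds on the number of integer variables, which leaves open how many nodes are explored. A tree which serves all objectives gives a relaxation by disjunctive programming; see Cornuéjols and Dubey (Ref. 16). The size of that relaxation grows with the tree, and the construction does not apply when each objective has its own tree.

The main result of this paper, Theorem 4.1, links the two subjects for arbitrary bounded problems. Suppose that the sums of $k$ independent instances are solved with $S$ leaves in a formulation of size $M$. Then one relaxation approximates all single instances. Relative to the range of the objective, its error is of order
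$$\sqrt{\log S\,\log M/k}\;+\;\epsilon,$$
and its size is polynomial in $M$, $k$, $1/\epsilon$, and the size of a polytope enclosing the solutions. The size does not depend on $S$.

Two consequences are drawn, both for formulations of polynomial size and trees with at most $\exp(n^{1-\delta})$ leaves.

(a) For 0–1 problems closed under sums, with polynomially bounded integer objectives, such trees exist only if some polynomial-size relaxation gives the optimal value after rounding (Theorem 4.2).

(b) For Boolean maximum constraint satisfaction, such trees give exactly the guarantees of the constant levels of the standard hierarchies (Theorem 4.3).

Both statements allow the constraints to be selected, according to the instance, among $\exp(n^{1-\delta})$ systems. They do not cover branching on arbitrary hyperplanes, unrestricted cut generation, dominance tests, or decomposition into components.

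Section 2 defines problems and branch-and-bound schemes. Section 3 shows that the usual algorithms, applied to reformulations, are such schemes. Section 4 contains the main result, its consequences, and an example. Section 5 discusses their scope.

## 2. Formulations

**2.1. Problems and Relaxations.** A convex set has *linear size* at most $M$ if it is an affine image of a polyhedron defined by $M$ inequalities and any number of equations. It has *semidefinite size* at most $M$ if the inequalities may be replaced by one linear matrix inequality of order $M$. Unless stated otherwise, *size* refers to either measure, fixed throughout.

Only one property of size is used in the main proof. Suppose that a set is described with auxiliary variables, equations, $m$ linear inequalities, and conditions that some affine expressions belong to sets of sizes $M_1,M_2,\dots$. Then its size is at most $m+\sum_i M_i$.

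A *problem* is a pair $A=(X,F)$, where $X\subseteq\mathbb R^d$ is a nonempty set of solutions and $F$ is a nonempty set of affine functions which are nonpositive on $X$. The instance
$$\max\{c^tx: x\in X\},$$
together with an upper bound $\gamma$ to be proved, is represented by $f(x)=c^tx-\gamma$. For exact solution, $\gamma$ is the optimal value $\mathrm{opt}(c)$. For approximate solution, it is larger.

**Definition 2.1.** A *relaxation of $A$ with error $\eta$* is a convex set $K\supseteq X$ such that $f\le\eta$ on $K$ for all $f\in F$.

The *$k$-fold sum* $A^k$ has solution set $X^k$. Its functions are
$$f_1(x_1)+\dots+f_k(x_k),\qquad (f_1,\dots,f_k)\in F^k.$$

**2.2. Branch-and-Bound Schemes.** A *box* is a product of intervals, not necessarily closed or bounded.

**Definition 2.2.** A *scheme* for $X$ consists of a map $z:X\to\mathbb R^N$, $N\ge1$, and of a convex set $R(B)\subseteq\mathbb R^d$ for each box $B\subseteq\mathbb R^N$, such that:

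(i) $x\in R(B)$ whenever $x\in X$ and $z(x)\in B$;

(ii) $R(B)\subseteq R(B')$ whenever $B\subseteq B'$.

The scheme has *size* at most $M$ if $N\le M$ and every $R(B)$ has size at most $M$.

The components of $z$ are the quantities on which branching is allowed. They are arbitrary functions of the solution. The set $R(B)$ is the relaxation at a node, projected on the original space.

A *tree* is a finite binary tree of boxes. The root is $\mathbb R^N$, and the children of a node are obtained by partitioning one of its intervals into two intervals. If a box $B$ meets $z(X)$, let $\bar B$ be the smallest box containing $z(X)\cap B$.

**Definition 2.3.** A tree *proves* $f$ if, for each leaf $B$, either $B$ does not meet $z(X)$, or $f\le0$ on $R(\bar B)$.

This definition is generous to the algorithm. Nodes without solutions are recognized at no cost, all bounds implied by feasibility are available, and the effort of finding the tree is not counted.

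## 3. Reformulations

**3.1. From a Reformulation Back to the Original Problem.** We consider mappings which keep the value of every solution.

**Definition 3.1.** A *value-preserving reformulation* of a function $f$ on $X$ consists of a set $X'\subseteq\mathbb R^{d'}$, a map $\sigma:X\to X'$, and an affine function $f'$, nonpositive on $X'$, such that for some $\lambda>0$,
$$f'(\sigma(x))=\lambda f(x),\qquad x\in X.$$

The map $\sigma$ need not be linear or easy to compute. The reformulations of Ref. 1 between MIP, BLP, and the generalized linear complementarity problem (GLCP) are of this kind, provided that any large constant in the constraints is valid for all solutions.

**Proposition 3.1.** Given $\sigma:X\to X'$ and a scheme of size at most $M$ for $X'$, there is a scheme of size at most $M$ for $X$ with the following property. Whenever $(X',\sigma,f')$ is a value-preserving reformulation of $f$, every tree which proves $f'$ also proves $f$.

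**Proof.** Let $(z',R')$ be the given scheme, and let $H$ be the affine hull of the points $(x,\sigma(x))$, $x\in X$. Set $z=z'\circ\sigma$ and
$$R(B)=\{p:(p,p')\in H\text{ for some }p'\in R'(B)\}.$$
Conditions (i) and (ii) hold, and only equations have been added. The identity $f'(p')=\lambda f(p)$ extends to $H$. Since $z(X)\subseteq z'(X')$, the box $\bar B$ computed for $X$ is contained in the one computed for $X'$. The result follows from (ii). □

**3.2. From MIP, BLP, and GLCP Algorithms to Schemes.** Let AL(MIP) and AL(BLP) be the algorithms of Refs. 2 and 3, with steps labeled as in Ref. 1.

**Proposition 3.2.** Fix the constraints of a MIP, or the constraints and second-level objective of a BLP. There is a scheme, of size linear in the number of variables and constraints, with the following property. For any first-level objective $c$, a run of AL(MIP) or AL(BLP) which processes $T$ subproblems yields a tree with $O(NT)$ leaves proving $c^tx-\mathrm{opt}(c)$.

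**Proof.** For MIP, let $z$ be the vector $u$ of 0–1 variables. Let $R(B)$ be the continuous relaxation with $u$ restricted to the closure of $B$.

For BLP, let $z_i$ be 1 if the $i$th second-level constraint is tight, and 0 otherwise. Let $R(B)$ be the relaxed feasible region, with equality imposed in constraint $i$ whenever the $i$th interval of $B$ excludes 0.

Both constructions satisfy Definition 2.2. A node discarded by its bound, or because its relaxed optimum is feasible, has a bound of at most $\mathrm{opt}(c)$. A node discarded by a feasibility test or a monotonicity relation contains no solution.

Fixing a variable by a penalty is a branching in which one child is discarded by its bound. Fixing it by a monotonicity relation is a branching in which one child has no solution. The penalty test of Step f and multiple branching each amount to at most $N$ successive branchings. Hence, each subproblem contributes $O(N)$ nodes. □

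Complementarity branching for GLCP is treated in the same way, with $z_i$ indicating whether the first member of the $i$th pair is positive. Definition 2.2 also covers general integer variables, and spatial branching with relaxations which shrink with the box. Cuts from a fixed list may be added to every $R(B)$, and count toward the size.

By Propositions 3.1 and 3.2, it suffices to study schemes for the original solution set. A mapping which uses $L$ different constraint systems, each with its map $\sigma$, gives $L$ schemes.

## 4. Elimination of Branching

The proof has three stages. Many trees are first reduced to one node, which serves a small fraction of the solutions and objectives. This node is then used to build a convex function on a single block. Finally, separation and sampling turn such functions into one relaxation. All distributions below have finite support.

**4.1. From Many Trees to One Node.** The first lemma adapts the large-rectangle argument of Impagliazzo and Williams (Ref. 17) for communication with an NP oracle.

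**Lemma 4.1.** Consider a scheme of size at most $M$ for a set $X$. Let $\mu$ be a distribution on $X$, and let $\nu$ be a distribution on functions. Let $E_0$ be a set of functions with $\nu(E_0)>0$, each proved by a tree with at most $S$ leaves. Put $r=\lfloor\log_{3/2}S\rfloor$. There are $Y\subseteq X$, $E\subseteq E_0$, and a convex set $R\supseteq Y$ of size at most $M$ such that
$$\mu(Y)\ge(4M)^{-r},\qquad \nu(E)\ge(4M)^{-r}\nu(E_0),$$
and $f\le0$ on $R$ for all $f\in E$.

**Proof.** Fix a tree for each $f\in E_0$. Call a leaf *live* for $Y$ if it meets $z(Y)$. Starting from the support $Y_0$ of $\mu$, we construct decreasing sets $Y_i$ and $E_i$ such that each $f\in E_i$ has at most $\max\{1,(2/3)^iS\}$ live leaves for $Y_i$. Each step keeps at least a fraction $1/(4N)$ of both measures.

Let $f\in E_i$ have $\ell$ live leaves. If $\ell=1$, let $B_f$ be the root. Otherwise, descend from the root, always to a child with the most live leaves, and stop at the first node $B_f$ with at most $2\ell/3$ live leaves. This node has more than $\ell/3$ of them. Thus, at most $2\ell/3$ live leaves lie inside $B_f$, and at most $2\ell/3$ lie outside.

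For each $j$, let $a_j$ be the least number, and $b_j$ the greatest number, such that each of the halfspaces
$$z_j\le a_j,\qquad z_j\ge b_j \tag{1}$$
contains at least a fraction $1/(4N)$ of the measure of $Y_i$. Each corresponding open halfspace contains less than this fraction. Therefore, the box $B^0=\prod_j[a_j,b_j]$ contains at least half of the measure of $Y_i$.

Suppose first that $B^0\subseteq B_f$ for at least half of the measure of $E_i$. Keep these functions, and keep the solutions with $z(x)\in B^0$. All remaining live leaves lie inside $B_f$.

Otherwise, $B^0\not\subseteq B_f$ for at least half of the measure of $E_i$. An interval which does not contain $[a_j,b_j]$ misses $(-\infty,a_j]$ or $[b_j,\infty)$. Hence, each such $B_f$ misses one of the $2N$ halfspaces (1). Some halfspace is missed for at least a fraction $1/(4N)$ of the measure of $E_i$. Keep these functions, and keep the solutions in that halfspace. All remaining live leaves lie outside $B_f$. This completes the step.

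Since $(2/3)^rS<3/2$, each $f\in E=E_r$ has exactly one live leaf $B$ for $Y=Y_r$. Let $B^*$ be the smallest box containing $z(Y)$. Then $B^*\subseteq\bar B$, so $f\le0$ on $R=R(B^*)$. This set contains $Y$ and does not depend on $f$. □

The sets just obtained are small, but in a product space they are close to a typical point. Let $h(x,Y)$ be the least number of components in which the $k$-tuple $x$ differs from a member of $Y$. The following fact is standard.

**Lemma 4.2.** If $\mu^k(Y)\ge e^{-\kappa}$, then $\mathbb E\,h(x,Y)\le\sqrt{k\kappa/2}$ for $x$ drawn from $\mu^k$.

**Proof.** Changing one component changes $h$ by at most 1. The bounded differences inequality (Ref. 18) gives $\Pr[h\le\mathbb Eh-\tau]\le\exp(-2\tau^2/k)$. Take $\tau=\mathbb Eh$. □

**4.2. From $k$ Blocks to One Block.** Fix a problem $A=(X,F)$ and positive integers $k,M$. Let $P\subseteq\mathbb R^d$ be a polytope of positive dimension, defined by $M_0$ inequalities and any equations, which contains $X$. In this subsection, we assume that $|f|\le1/2$ on $P$ for all $f\in F$.

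Let $\|\cdot\|$ be the norm with unit ball $P-P$, on the space spanned by this set. For $p,p'\in P$ and $f\in F$,
$$|f(p)-f(p')|\le\|p-p'\|\le1. \tag{2}$$
For a nonempty convex set $R\subseteq P^k$, define
$$D_R(q)=\inf_{y\in R}\ \sum_{i=1}^k\|q_i-y_i\|,\qquad q\in P^k.$$

A *section* is a function on $P$ obtained from some $D_R$, with $R$ of size at most $M+kM_0$, by fixing all blocks but one at points of $P$. Let $G$ be the set of finite convex combinations of sections. Every $g\in G$ has Lipschitz constant at most 1. Define
$$V(g,x,f)=g(x)+\max_{p\in P}\,\{f(p)-g(p)\}.$$
This expression is convex in $g$. Its expectation for $x$ drawn from $\mu$ and $f$ drawn from $\nu$ is denoted by $V(g,\mu,\nu)$.

The next proposition is the central step. It reveals the objectives one block at a time, and answers each with a possibly fractional point.

**Proposition 4.1.** Let $\mu$ and $\nu$ be distributions on $X$ and $F$. Let $Y\subseteq X^k$ and $E\subseteq F^k$ satisfy $\mu^k(Y)\ge e^{-\kappa}$ and $\nu^k(E)\ge e^{-\kappa}$. Suppose that a convex set $R\supseteq Y$ of size at most $M$ satisfies
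$$\sum_i f_i(y_i)\le0,\qquad y\in R,\quad (f_1,\dots,f_k)\in E.$$
Then, some $g\in G$ has $V(g,\mu,\nu)\le\sqrt{2\kappa/k}$.

**Proof.** Replace $R$ by $R\cap P^k$, which has size at most $M+kM_0$, and write $D=D_R$. By (2),
$$D(x)\le h(x,Y),\qquad x\in X^k. \tag{3}$$
Again by (2), $\sum_if_i(q_i)\le D(q)$ for all $q\in P^k$ and all tuples in $E$. Replacing one $f_i$ by another member of $F$ changes the sum by at most 1. Therefore,
$$\sum_i f_i(q_i)-D(q)\le h(\mathbf f,E),\qquad q\in P^k,\quad \mathbf f=(f_1,\dots,f_k)\in F^k. \tag{4}$$

For $0\le j\le k$, let
$$\Psi_j(q_1,\dots,q_j)=\mathbb E\,D(q_1,\dots,q_j,x_{j+1},\dots,x_k),$$
where the $x_i$ are independent with distribution $\mu$. Draw $f_1,\dots,f_k$ independently from $\nu$. For $j=1,\dots,k$ in turn, set
$$g_j(p)=\Psi_j(q_1,\dots,q_{j-1},p),$$
and let $q_j$ maximize $f_j-g_j$ on $P$, with ties broken by a fixed rule.

The function $g_j$ belongs to $G$. It depends only on $f_1,\dots,f_{j-1}$, so it is independent of $f_j$. Its mean under $\mu$ is $\Psi_{j-1}(q_1,\dots,q_{j-1})$. Hence,
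$$\mathbb E\,V(g_j,\mu,\nu)=\mathbb E\,[\Psi_{j-1}(q_1,\dots,q_{j-1})+f_j(q_j)-\Psi_j(q_1,\dots,q_j)].$$
Summing over $j$, and then using (3), (4), and Lemma 4.2, we obtain
$$\sum_{j=1}^k\mathbb E\,V(g_j,\mu,\nu)=\Psi_0+\mathbb E\Big[\sum_jf_j(q_j)-D(q)\Big]\le2\sqrt{k\kappa/2}.$$
Thus, some realization of some $g_j$ has the required property. □

We next show that a function for which $V$ is uniformly small yields a relaxation.

**Proposition 4.2.** Let $0<\eta<1$, and put
$$T=\lceil 2\eta^{-2}(d\ln(3/\eta)+1)\rceil.$$
If $g\in G$ satisfies $V(g,x,f)\le v$ for all $x\in X$ and $f\in F$, then $A$ has a relaxation with error $v+7\eta$ and size at most $T(M+6kM_0)$.

**Proof.** Write $g$ as a convex combination of sections. Draw $T$ sections independently according to the weights, and let $\hat g$ be their average. Fix $p_0\in P$, and set
$$\Delta(p)=\hat g(p)-\hat g(p_0)-g(p)+g(p_0).$$
Each section changes by at most 1 between $p_0$ and $p$. By Hoeffding's inequality, $|\Delta(p)|>\eta$ has probability at most $2\exp(-T\eta^2/2)$.

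Since $P$ lies in a ball of radius 1, it contains an $\eta$-net of at most $(3/\eta)^d$ points. The probability that $|\Delta|>\eta$ somewhere on the net is at most $2/e<1$. Fix a sample for which this does not occur. As $\Delta$ has Lipschitz constant at most 2, we get $|\Delta|\le3\eta$ on $P$.

Write the $s$th sampled section as $p\mapsto D_{R_s}(q^s(p))$, where $q^s(p)$ has one block equal to $p$ and the others fixed. Let $\theta=\sup_X\hat g$. Define $K$ as the set of $p\in P$ for which there are $y^s$ and $\lambda_i^s$ with
$$
\begin{aligned}
&y^s\in R_s, && s=1,\dots,T,\\
&\|q_i^s(p)-y_i^s\|\le\lambda_i^s, && s=1,\dots,T,\quad i=1,\dots,k,\\
&\textstyle\sum_{s,i}\lambda_i^s\le T(\theta+\eta).
\end{aligned}
$$
Then, $X\subseteq K$ and $\hat g\le\theta+\eta$ on $K$. For $p\in K$, $x\in X$, and $f\in F$,
$$f(p)\le v+g(p)-g(x)\le v+6\eta+\hat g(p)-\hat g(x).$$
Letting $\hat g(x)$ approach $\theta$ gives $f(p)\le v+7\eta$.

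It remains to count inequalities. The condition $\|w\|\le\lambda$ means that $\lambda\ge0$ and $w=w'-w''$ with $w',w''\in\lambda P$. This takes $2M_0+1$ linear inequalities. The size of $K$ is thus at most
$$T\,[M+kM_0+k(2M_0+1)]+M_0+1\le T(M+6kM_0).\qquad\square$$

The two propositions are connected by a minimax argument.

**Lemma 4.3.** Let $\eta>0$. Suppose that each $g\in G$ has $V(g,x,f)>v$ for some $x\in X$ and $f\in F$. Then, there are distributions $\mu$ and $\nu$ such that $V(g,\mu,\nu)\ge v-2\eta$ for all $g\in G$.

**Proof.** Choose a finite $\eta$-net $X_0$ of $X$, and a finite $\eta$-net $F_0$ of $F$ for the supremum norm on $P$. Both exist because the sets are bounded in finite-dimensional spaces. Each $g\in G$ has $V(g,x,f)>v-2\eta$ for some pair in $X_0\times F_0$.

Consider the vectors indexed by $X_0\times F_0$ which dominate $V(g,\cdot,\cdot)$ for some $g\in G$. They form a convex set, since $G$ is convex and $V$ is convex in $g$. This set is disjoint from the open convex set of vectors whose components are all less than $v-2\eta$.

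A separating hyperplane has nonnegative coefficients. After normalization, they form a distribution on $X_0\times F_0$ under which $V(g,x,f)$ has mean at least $v-2\eta$ for every $g\in G$. Now, $V$ is a function of $x$ plus a function of $f$, so this mean depends only on the two marginals. Take them as $\mu$ and $\nu$. □

**4.3. Replacing the Trees by a Relaxation.** We can now state the main result.

**Theorem 4.1.** There is an absolute constant $C$ with the following property. Let $A=(X,F)$ be a problem. Let $P\subseteq\mathbb R^d$ be a polytope of positive dimension, with $M_0$ inequalities, such that $X\subseteq P$ and $|f|\le\omega$ on $P$ for all $f\in F$, where $\omega>0$. For positive integers $k,M$ and $0<\epsilon\le1$, put
$$M^*=C\,d\,\epsilon^{-2}\ln(2/\epsilon)\,(M+kM_0),\qquad S^*=\exp\Big(\frac{\epsilon^2k}{160\ln(4M)}\Big).$$
At least one of the following statements holds.

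(i) The problem $A$ has a relaxation with error $\epsilon\omega$ and size at most $M^*$.

(ii) There is a distribution $\nu$ on $F$ such that, for every scheme of size at most $M$ for $X^k$, the sum of $k$ functions drawn independently from $\nu$ is proved by some tree with at most $S^*$ leaves with probability at most $\exp(-\epsilon^2k/64)$.

**Proof.** Scale the functions so that $\omega=1/2$, and put $\eta=\epsilon/36$. Choose $C$ so that $M^*$ is at least the size in Proposition 4.2. Suppose that (i) fails. By that proposition, Lemma 4.3 applies with $v=\epsilon/2-7\eta$. It gives $\mu$ and $\nu$ with
$$V(g,\mu,\nu)\ge\epsilon/2-9\eta=\epsilon/4,\qquad g\in G. \tag{5}$$
These distributions do not depend on any scheme.

Consider a scheme of size at most $M$ for $X^k$. Let $E_0$ be the set of tuples whose sum is proved with at most $S^*$ leaves, and suppose that $\nu^k(E_0)>\exp(-\epsilon^2k/64)$. Apply Lemma 4.1 to $\mu^k$ and $\nu^k$. Since $1/\ln(3/2)<5/2$,
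$$r\ln(4M)\le(5/2)\ln S^*\,\ln(4M)=\epsilon^2k/64.$$
The hypotheses of Proposition 4.1 therefore hold for some $\kappa<\epsilon^2k/32$. It yields $g\in G$ with $V(g,\mu,\nu)<\epsilon/4$, contradicting (5). □

**Corollary 4.1.** Under the hypotheses of Theorem 4.1, suppose that fewer than $\exp(\epsilon^2k/64)$ schemes of size at most $M$ are given for $X^k$. If every function of $A^k$ is proved in one of them with at most $S^*$ leaves, then $A$ has a relaxation with error $\epsilon\omega$ and size at most $M^*$.

**Proof.** Otherwise, (ii) holds, and the probabilities for the given schemes add up to less than 1. □

**4.4. Problems Closed Under Sums.** A *0–1 family* consists, for each $n$, of nonempty sets $X_n\subseteq\{0,1\}^{d_n}$ and $C_n\subseteq\mathbb Z^{d_n}$. We require that $d_n$ and the norms $\|c\|_1$, $c\in C_n$, be bounded by a polynomial in $n$.

**Definition 4.1.** A 0–1 family is *closed under sums* if there is a constant $a$ with the following property. For all $m,k$, there are $n\le akm$ and $\sigma:X_m^k\to X_n$ such that, for any $c_1,\dots,c_k\in C_m$, some $c\in C_n$ satisfies
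$$c^t\sigma(x)-\mathrm{opt}(c)=\sum_{i=1}^k\,[c_i^tx_i-\mathrm{opt}(c_i)],\qquad x\in X_m^k.$$

Maximum matching and maximum cut on $n$ vertices are examples: the solutions are those of the complete graph, the input graph is the objective, and $\sigma$ is disjoint union. So is unconstrained 0–1 quadratic programming with coefficients in $\{-1,0,1\}$, which includes the stable set problem.

**Theorem 4.2.** For a 0–1 family closed under sums, and for either measure of size, the following are equivalent.

(i) There is $\delta\in(0,1)$ and, for each $n$, a list of at most $\exp(n^{1-\delta})$ schemes of polynomial size, such that for every $c\in C_n$ the bound
$$c^tx\le\mathrm{opt}(c)+n^{1-\delta}$$
is proved in one of these schemes with at most $\exp(n^{1-\delta})$ leaves.

(ii) For each $n$, there is one convex set $K_n\supseteq X_n$ of polynomial size on which
$$c^tx\le\mathrm{opt}(c)+1/2,\qquad c\in C_n.$$

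**Proof.** If (ii) holds, take $R(B)=K_n$ for all $B$, and the tree with one node.

Assume (i), and fix $m$. Let $A$ have solution set $X_m$ and functions $c^tx-\mathrm{opt}(c)-1/4$, $c\in C_m$. Let $P$ be the unit cube, and put
$$\omega=1+\max_{c\in C_m}\|c\|_1,\qquad\epsilon=1/(4\omega).$$
Set $k=m^b$. Let $M$ bound the size of the schemes in (i) for all $n\le akm$. Both $1/\epsilon$ and $M$ are polynomially bounded in $m$, and $\epsilon$ does not depend on $b$. Hence, for a large enough integer constant $b$ and all large $m$,
$$(akm)^{1-\delta}<\frac{\epsilon^2k}{160\ln(4M)}. \tag{6}$$

Take $n$ and $\sigma$ from Definition 4.1. By (6), $n^{1-\delta}\le k/4$, so the trees in (i) prove $c^tx-\mathrm{opt}(c)-k/4$. Every function of $A^k$ has a value-preserving reformulation of this form. Proposition 3.1 transfers the schemes and trees to $X_m^k$.

By (6), Corollary 4.1 applies. It gives a relaxation of $A$ with error $1/4$ and size polynomial in $m$, which is the required $K_m$. For the finitely many remaining $m$, take the convex hull of $X_m$. □

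In (ii), the root bound rounded down is the optimal value. If (ii) fails, then for every $\delta>0$, schemes of polynomial size need more than $\exp(n^{1-\delta})$ leaves for infinitely many $n$. Thus, for no such family is the best attainable tree size of order $n^2$, $n^{\log n}$, or $2^{\sqrt n}$, once bounds may be rounded.

**4.5. Constraint Satisfaction.** For these problems, the relaxation can be identified and the error removed. Let $\Pi$ be a finite set of Boolean predicates of arity $r$. An instance $I$ is a list of constraints, each applying a predicate of $\Pi$ to some of $n$ Boolean variables. Repetitions are allowed. Its objective $\mathrm{val}_I$ is the fraction of constraints satisfied.

An assignment is represented by the 0–1 vector which records the possible constraints that it satisfies. These vectors form a set $X_n$ in dimension $O(n^r)$, on which each $\mathrm{val}_I$ is linear. For $0\le\alpha\le\beta\le1$, a method has *guarantee* $(\alpha,\beta)$ if it proves $\mathrm{val}_I\le\beta$ for every instance with optimal value at most $\alpha$.

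By the *level-$\ell$ relaxation*, we mean the $\ell$-round Sherali–Adams relaxation (Ref. 19) in the linear case. In the semidefinite case, we mean the sum-of-squares relaxation using squares of polynomials of degree at most $\ell$. We use the following consequence of Chan et al. (Ref. 12, Theorem 3.1) and Lee et al. (Ref. 13, Theorem 1.6 and Proposition 1.13).

**Proposition 4.3.** See Refs. 12–13. For all $r$ and $a'$, there is $\ell\ge r$ such that the following holds for every $\Pi$ of arity $r$ and all $\alpha<\beta$. If convex sets $K_n\supseteq X_n$ of size $O(n^{a'})$ have guarantee $(\alpha,\beta)$ for all $n$, then so does the level-$\ell$ relaxation.

**Theorem 4.3.** For all $r$, $a\ge1$, and $\delta\in(0,1)$, there is $\ell$ such that the following holds for every $\Pi$ of arity $r$ and all $\alpha\le\beta$. Suppose that, for each $n$, the guarantee $(\alpha,\beta)$ is obtained with at most $\exp(n^{1-\delta})$ schemes of size $O(n^a)$ and trees with at most $\exp(n^{1-\delta})$ leaves. Then, the level-$\ell$ relaxation has guarantee $(\alpha,\beta)$.

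**Proof.** The case $\beta=1$ is trivial. Otherwise, fix $0<\epsilon\le1-\beta$. Let $A$ have solution set $X_m$ and functions $\mathrm{val}_I-\beta$, where $I$ ranges over the instances on $m$ variables with optimal value at most $\alpha$. If there is none, the unit cube already has the guarantee for this $m$. Take the unit cube as $P$, and $\omega=1$.

Put $b=\lceil2/\delta\rceil$, $k=m^b$, and $n=km$. Given $k$ such instances, repeat their constraint lists until all have the same length, and form their disjoint union. Its objective is the average of their objectives, and its optimal value is at most $\alpha$. This is a value-preserving reformulation of the corresponding function of $A^k$, with a map $\sigma$ which does not depend on the instances.

We have $k\ge n^{1-\delta/2}$ and $\ln M=O(\ln n)$. Hence, Proposition 3.1 and Corollary 4.1 apply for all large $m$. For the other $m$, take the convex hull. We obtain relaxations with guarantee $(\alpha,\beta+\epsilon)$ and size
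$$O\big(m^r(n^a+km^r)\big)=O(m^{a'}),\qquad a'=2r+a(b+1).$$
The implied constant depends on $\epsilon$, but $a'$ does not. By Proposition 4.3, one level $\ell$ has guarantee $(\alpha,\beta+\epsilon)$ for all such $\epsilon$. Let $\epsilon$ tend to 0. □

Conversely, a constant level is a scheme of polynomial size used without branching. The two classes of methods therefore have exactly the same guarantees. Since $\ell$ does not depend on $\alpha$ or $\beta$, exact solution by such trees implies that a constant level is exact.

For instance, no constant Sherali–Adams level has guarantee $(1/2+\eta,1-\eta)$ for maximum cut, for any $0<\eta<1/4$ (Ref. 20). Neither does linear branch-and-bound with schemes of polynomial size and $\exp(n^{1-\delta})$ leaves.

**4.6. Example.** We show how Theorem 4.1 converts a bound on relaxations into a quantitative bound on trees. Let $X_m$ be the set of perfect matchings of the complete graph on $m$ vertices, $m$ even. For a vertex set $U$, let $x(U)$ be the sum of the variables of the edges inside $U$. Braun and Pokutta (Ref. 11, Theorem 3.1) show that a polyhedron which contains $X_m$ and satisfies
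$$x(U)\le(|U|-1)/2+1/4,\qquad |U|\text{ odd}, \tag{7}$$
has linear size $2^{\Omega(m)}$.

Consider schemes of linear size $M\ge n$ for $X_n$, with $n$ even and large. Let $A$ have solution set $X_m$ and functions $x(U)-(|U|-1)/2-1/8$, $|U|$ odd. Let $P$ be defined by the degree equations and nonnegativity, and take
$$\omega=m/2,\qquad\epsilon=1/(4m),\qquad k=\lfloor n/m\rfloor.$$
A relaxation with error $\epsilon\omega=1/8$ satisfies (7), while $M^*\le m^{O(1)}M$. Thus, alternative (i) of Theorem 4.1 fails when $m$ is a large enough multiple of $\ln M$. Assume that this $m$ is at most $n$.

Split the vertices into $k$ blocks of size $m$, and match the remaining ones in a fixed way. Alternative (ii) gives a random graph made of $k$ disjoint odd cliques and isolated vertices. For every scheme of linear size $M$, with probability $1-\exp(-\Omega(n/\ln^3M))$, bounding its matching number within $k/8$ requires
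$$\exp\big(\Omega(n/\ln^4M)\big)$$
leaves. Yet, $k$ odd-set cuts close the gap at the root.

A recent preprint (Ref. 21) gives the bound $2^{\Omega(m)}$ for the positive semidefinite rank of the slack matrix of (7). With that result, the same computation applies to semidefinite size.

## 5. Discussion

An embedding in the sense of Ref. 1 preserves the number of subproblems. Consider an algorithm which solves a 0–1 family closed under sums in at most $\exp(n^{1-\delta})$ steps. Suppose that it is embedded in AL(MIP) or AL(BLP) through a value-preserving reformulation of polynomial size, using at most $\exp(n^{1-\delta})$ constraint systems. Propositions 3.1 and 3.2 and Theorem 4.2 show that one linear program of polynomial size then gives all optimal values after rounding. In particular, by Section 4.6, no polynomial algorithm for matching is embedded in this way. At this scale, bilevel branching and 0–1 branching handle the same families, namely those which need no branching.

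Some restriction on the mapping is necessary. With one constraint system per instance, the inequality $c^tx\le\mathrm{opt}(c)$ can simply be written into the formulation. Graphs of bounded degree number only $\exp(O(n\ln n))$, so the number of systems allowed here cannot be increased much.

The limits of the result should also be noted. The relaxation of Theorem 4.1 is approximate, and no efficient way to construct it is claimed. Branching on arbitrary hyperplanes and unrestricted cut generation are outside the model, and the example shows that the theorem fails for them. Dominance tests and the separate solution of independent components are outside it as well. Finally, we compare numbers of nodes, and do not decide whether AL(BLP) is embedded in AL(MIP) step by step.

From the algorithmic viewpoint, these limits show where progress must be sought. For a 0–1 family closed under sums which has no tight compact relaxation, better branching rules and better compact formulations cannot bring the worst-case tree below $\exp(n^{1-\delta})$ nodes. Any such gain must come from a device outside the model, such as cutting planes, decomposition, or dominance.
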